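# A Convolution Theorem for Markov Control Processes and the Memory Needed to Reduce the Average Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average cost Markov control processes on Borel spaces, with possibly unbounded costs, under continuity–compactness, growth, regeneration and uniform geometric ergodicity hypotheses. Let $\sigma_*^2$ be the least average variance of an average optimal *stationary* policy. We allow arbitrary randomized, time-dependent policies with $M$ memory states and prove the following. (i) If the $n$-stage regret $R$ satisfies $M(R+\sqrt n)=o(n)$, then the normalized total cost is asymptotically the sum of a $\mathcal N(0,\sigma_*^2)$ variable and an independent variable. Hence no average optimal policy with finite memory has variance below $\sigma_*^2$. (ii) If an excess average cost $\varepsilon\le1$ is allowed, the least variance tends to $\sigma_*^2$ as $M\varepsilon\to0$. It tends to $0$ as $M\varepsilon\to\infty$, provided that some stationary policy is not optimal. (iii) In finite models the variance saved is $O(\sqrt{M\varepsilon})$. This order is attained for small $\varepsilon$ and $\varepsilon^{-\alpha}\le M\le\varepsilon^{-1}$, with $\alpha\in(0,1)$ fixed, if $\sigma_*>0$ and some stationary policy is not optimal.

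**Key words.** Markov control processes, average cost, average variance, finite-memory policies, convolution theorem.

**AMS subject classification.** 93E20, 90C40, 60F05.

## 1 Introduction

Variance minimization is a classical way of choosing among the average optimal policies of a Markov control process (MCP). It was studied by Mandl [14] for finite models, by Kurano [13] for bounded costs, and by Hernández-Lerma, Vega-Amaya and Carrasco [10, 11] for Borel spaces and unbounded costs. The last authors work with the variance that appears in the central limit theorem. They obtain a policy $f_*$ whose variance $\sigma_*^2$ is minimal among the average optimal *stationary* policies.

Much less is known about how $f_*$ compares with nonstationary policies. Mandl's martingale method [15] applies when the loss from nonoptimal actions is negligible on the scale $\sqrt n$, and Kadota [12] also obtains variance optimality by restricting the use of such actions. The central limit theorems in [1, 20] concern a given Markov or stationary policy. Average optimality, however, permits a loss of order $o(n)$, which is more than enough to cancel the fluctuations. A controller that remembers its past costs can spend deliberately after a lucky run, as Mannor and Tsitsiklis [16] observed for finite horizons. It is not evident that limiting the memory prevents this. With a clock, even a fixed number of memory states suffices to test hypotheses with vanishing error [5].

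This paper determines the order of the memory needed to improve on $f_*$. We use the regenerative form of the hypotheses of [10], given in Remark 4.1 there, and show:

(i) When memory times (regret plus $\sqrt n$) is $o(n)$, the normalized total cost asymptotically has $\mathcal N(0,\sigma_*^2)$ as a convolution factor. Thus $f_*$ has the most concentrated total cost in this class. The statement has the form of Hájek's convolution theorem in statistics [7], with a memory constraint in place of regularity.

(ii) If $\sigma_*>0$ and some stationary policy is not optimal, then at excess average cost $\varepsilon$ the transition from variance $\sigma_*^2$ to variance zero occurs at memory size of order $1/\varepsilon$. At $\varepsilon=0$, bounded memory gives no reduction, whereas memory growing arbitrarily slowly gives variance zero.

(iii) In finite models of this kind, the reduction has order $\sqrt{M\varepsilon}$ when $M$ lies between a fixed positive power of $1/\varepsilon$ and $1/\varepsilon$.

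As far as I know, the variance bound is new even for Markov policies. The main tool is Lemma 4.3. It bounds the cube of the covariance between the noise and the deliberate loss by a product of three factors: the size of the controller, the mean of the loss, and the variance of the loss.

The closest ideas come from the "coin problem" for streaming algorithms. Braverman, Garg and Woodruff [2] proved that approximating the majority of random bits requires polynomially many states. Braverman, Garg and Zamir [3] found the critical exponent $1/3$, and Lemma 6.2 below adapts their idea of a recursion without a stack. The potential function in Lemma 4.3 is a probability-weighted relative of the one used for regular branching programs in [4].

## 2 Average cost criteria and finite-memory policies

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model with Borel state and action spaces and a Borel set $\mathbf K$ of admissible pairs; see [8]. The set of deterministic stationary policies is $\mathbf F$. We write $Qu(x,a):=\int u(y)Q(dy|x,a)$, and a subscript $f\in\mathbf F$ means that $a=f(x)$. The total cost, the expected average cost (EAC) and the average variance are

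$$S_n:=\sum_{t<n}C(x_t,a_t),\qquad J(\pi,x):=\limsup_n\frac{E_x^\pi S_n}{n},\qquad V(\pi,x):=\limsup_n\frac{\operatorname{Var}_x^\pi S_n}{n}.$$

Under our hypotheses the optimal EAC is a constant $\rho_*$.

**Definition 2.1.** A *policy with $M$ memory states* has a register $m_t\in\{1,\dots,M\}$, with $m_0=1$. At time $t$ it draws the pair $(a_t,m_{t+1})$, with $a_t\in A(x_t)$, from a stochastic kernel $\pi_t(\cdot\,|x_t,m_t)$. The class of these policies is $\Pi_M$. A policy has *memory $M(\cdot)$* if instead $m_t\in\{1,\dots,M(t)\}$ for every $t$.

The time, the exact current state and fresh randomization are available without using memory. In particular, $\Pi_1$ is the class of all randomized Markov policies. Note that $M$ counts states, not bits.

**Definition 2.2.** For a fixed initial state $x$ and $0\le\varepsilon\le1$, let

$$V^*(M,\varepsilon):=\inf\{V(\pi,x):\ \pi\in\Pi_M,\ J(\pi,x)\le\rho_*+\varepsilon\}.$$

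## 3 Main results

Let $W\ge1$ be a measurable function on $\mathbf X$, and let $B_W$ be the space of measurable $u$ with $\|u\|_W:=\sup|u|/W<\infty$. The letter $c$ denotes constants that depend only on the model, unless otherwise indicated. They may change from line to line.

**Assumption 3.1.** For each $x$, the set $A(x)$ is compact and $C(x,\cdot)$ is lower semicontinuous (l.s.c.). The function $Qu(x,\cdot)$ is continuous for every bounded measurable $u$ and for $u=W$. Moreover, $C(x,a)^2\le cW(x)$ on $\mathbf K$.

**Assumption 3.2.** There are a probability measure $\nu$ with $\nu(W)<\infty$, a measurable $l:\mathbf K\to[0,1]$, and $\beta,\gamma\in(0,1)$ such that:

(a) $Q(\cdot|x,a)\ge l(x,a)\nu(\cdot)$ on $\mathbf K$;

(b) $QW(x,a)\le\beta W(x)+l(x,a)\nu(W)$ on $\mathbf K$;

(c) each $Q_f$ has an invariant probability $\mu_f$, and $\|Q_f^tu-\mu_f(u)\|_W\le c\gamma^t\|u\|_W$ for all $f\in\mathbf F$, $u\in B_W$ and $t\ge0$.

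**Remark 3.3.** Assumption 3.1 combines Assumptions 3.1 and 3.6 of [10]. Assumption 3.2 follows from conditions (a) and (b) of [10, Remark 4.1]: take for $l(x,a)$ the largest number satisfying the minorization, and use [6] for ergodicity.

The assumptions also hold in every finite model whose stationary policies are irreducible and aperiodic. There one takes $\nu=\delta_z$ for a fixed state $z$, $l(x,a)=Q(\{z\}|x,a)$, and $W(x)$ equal to the maximal mean of the first positive hitting time of $z$.

**Remark 3.4.** By (a) and (b), every $Q_f$ is $\nu$-irreducible. We use the following known facts [8, Lemma 8.3.7 and §10.3], [9, Theorem 3.5], [10, Remark 4.1]. The function $Qu(x,\cdot)$ is continuous for each $u\in B_W$. For every measurable cost that is l.s.c. in $a$ and bounded in modulus by a multiple of $W$, the average cost optimality equation has a solution in $B_W$ and a measurable minimizer.

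In particular there are $\rho_*$ and $h\in B_W$ such that

$$D:=C+Qh-h-\rho_*\ge0,\qquad A^*(x):=\{a\in A(x):D(x,a)=0\}\ne\emptyset .$$

We have $h^2\le cW$ (see §4). Put $\Phi:=Qh^2-(Qh)^2$. The same facts, applied to the compact action sets $A^*(x)$, give $\sigma_*^2\ge0$, $v_*\in B_W$ and $f_*\in\mathbf F$, with $f_*(x)\in A^*(x)$, such that

$$\sigma_*^2+v_*=\min_{a\in A^*(\cdot)}[\Phi+Qv_*]=\Phi_{f_*}+Q_{f_*}v_*. \tag{1}$$

This is the policy of [10, Theorem 3.8]. It is EAC-optimal and $V(f_*,x)=\sigma_*^2$. Under it, $(S_n-n\rho_*)/\sqrt n\Rightarrow\sigma_*Z$, where $Z$ denotes a standard normal variable [17, Theorem 17.0.1].

Under any policy,

$$S_n-n\rho_*=N_n+L_n+h(x_0)-h(x_n), \tag{2}$$

where

$$N_n:=\sum_{t<n}[h(x_{t+1})-Qh(x_t,a_t)],\qquad L_n:=\sum_{t<n}D(x_t,a_t).$$

Here $N_n$ is a martingale whose increments have conditional variances $\Phi(x_t,a_t)$. We call $R_n(\pi,x):=E_x^\pi L_n$ the *regret*. It differs from $E_x^\pi S_n-n\rho_*$ by at most $cW(x)$.

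The next condition is needed only for the converse statements.

**Assumption 3.5.** There is $g\in\mathbf F$ with $\delta:=\mu_g(C_g)-\rho_*>0$.

**Theorem 3.6 (convolution theorem).** Let Assumptions 3.1 and 3.2 hold, and fix $x$. Let $\pi^n\in\Pi_{M_n}$ satisfy

$$M_n\big(R_n(\pi^n,x)+\sqrt n\,\big)=o(n), \tag{3}$$

and write $P_n:=P_x^{\pi^n}$. Then:

(a) There are random variables $Y_n$, independent of $Z$, such that

$$\sup_{z\in\mathbb R}\big|P_n(S_n\le n\rho_*+z\sqrt n)-P(\sigma_*Z+Y_n\le z)\big|\to0.$$

(b) For every $z\ge0$,

$$\limsup_n\ \sup_{b\in\mathbb R}P_n(|S_n-b|\le z\sqrt n)\le P(\sigma_*|Z|\le z),$$

$$\limsup_n P_n(S_n\le n\rho_*+z\sqrt n)\le P(\sigma_*Z\le z).$$

Moreover, $\liminf_n n^{-1}\operatorname{Var}_x^{\pi^n}S_n\ge\sigma_*^2$.

(c) For any constants $b_n$, every weak limit point of the laws of $(S_n-b_n)/\sqrt n$ equals $\mathcal N(0,\sigma_*^2)*G$ for some probability law $G$. Under Assumption 3.5, every $G$ arises from a sequence satisfying (3) with $M_n=2$.

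When $\sigma_*>0$, the single policy $f_*$ attains all the bounds in (b). The next theorem shows that the product of memory and regret is the right quantity.

**Theorem 3.7 (memory threshold).** Let Assumptions 3.1 and 3.2 hold.

(a) $V^*(M,0)=\sigma_*^2$ for every $M$, and $V^*(M,\varepsilon)\to\sigma_*^2$ as $M\varepsilon\to0$.

Suppose also that Assumption 3.5 holds. Then:

(b) $V^*(M,\varepsilon)\to0$ as $M\varepsilon\to\infty$.

(c) For every nondecreasing unbounded $M(\cdot)$ there is a policy $\pi$ with memory $M(\cdot)$ such that, for all $x$,

$$J(\pi,x)=\rho_*,\qquad S_n/n\to\rho_*\quad P_x^\pi\text{-a.s.},\qquad V(\pi,x)=0.$$

**Theorem 3.8 (square-root law).** Let $\mathbf X$ and $\mathbf A$ be finite, and let Assumption 3.2 hold.

(a) For all $n$, $M$, $x$ and $\pi\in\Pi_M$,

$$\operatorname{Var}_x^\pi S_n\ge n\sigma_*^2-c\sqrt{n\,(1+MR_n(\pi,x))}.$$

Hence $V^*(M,\varepsilon)\ge\sigma_*^2-c\sqrt{M\varepsilon}$.

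(b) Suppose that $\sigma_*>0$ and Assumption 3.5 holds. For each $\alpha\in(0,1)$ there are $c_\alpha,\varepsilon_\alpha>0$ such that

$$V^*(M,\varepsilon)\le\sigma_*^2-c_\alpha\sqrt{M\varepsilon}\qquad\text{if } 0<\varepsilon\le\varepsilon_\alpha\text{ and }\varepsilon^{-\alpha}\le M\le\varepsilon^{-1}.$$

## 4 Technical preliminaries

Assumptions 3.1 and 3.2 are in force from now on. By Assumption 3.2(b), every policy satisfies

$$E_x^\pi W(x_t)\le\beta^tW(x)+c. \tag{4}$$

Let $u^2\le W$. Assumption 3.2(c) and the Cauchy–Schwarz inequality for the measure $|Q_f^t(\cdot|x)-\mu_f|$ give

$$|Q_f^tu-\mu_f(u)|\le c\gamma^{t/2}W^{1/2}. \tag{5}$$

So the Poisson equation for $u$ has the solution $\sum_t[Q_f^tu-\mu_f(u)]$, whose square is at most $cW$. The associated martingale decomposition and (4) yield

$$E_x^f\Big(\sum_{t<n}u(x_t)-n\mu_f(u)\Big)^2\le c\,(n+W(x)). \tag{6}$$

Solutions in $B_W$ of a Poisson equation are unique up to a constant. Therefore $h^2\le cW$, and then $D^2+\Phi\le cW$.

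Let $\widetilde Q:=Q-l\nu$. This is a nonnegative kernel with $\widetilde QW\le\beta W$, and $\widetilde Qu=Qu$ whenever $\nu(u)=0$.

**Lemma 4.1.** There are numbers $0\le s_\lambda\uparrow\sigma_*^2$ and functions $v_\lambda\in B_W$, for $\lambda=1,2,\dots$, such that

$$s_\lambda+v_\lambda\le\Phi+\lambda D+Qv_\lambda\quad\text{on }\mathbf K. \tag{7}$$

In a finite model, (7) holds with $s_\lambda=\sigma_*^2$ and $v_\lambda=v_*$ for large $\lambda$.

*Proof.* Let $(s_\lambda,v_\lambda)$ solve the optimality equation for the cost $\Phi+\lambda D$, with $\nu(v_\lambda)=0$ and minimizer $f_\lambda$. Then $s_\lambda=\min_f\mu_f(\Phi_f+\lambda D_f)$, so $0\le s_\lambda\uparrow s\le\sigma_*^2$. Iterating the inequalities

$$-\sigma_*^2+\widetilde Q_{f_\lambda}v_\lambda\le v_\lambda\le\Phi_{f_*}+\widetilde Q_{f_*}v_\lambda$$

shows that $\sup_\lambda\|v_\lambda\|_W<\infty$.

Put $u_k:=\inf_{\lambda\ge k}v_\lambda$ and $v:=\lim_k u_k$. For each $k$,

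$$s+v\ge\min_a\,[\Phi+kD+Qu_k].$$

The bracket is l.s.c. on the compact set $A(x)$. It increases to $\Phi+Qv$ on $A^*(x)$ and to $+\infty$ elsewhere. Hence the minima converge, and $s+v\ge\Phi_f+Q_fv$ for a measurable selector $f$ of $A^*(\cdot)$. Integrating this inequality and (1) against $\mu_f$ gives $s\ge\mu_f(\Phi_f)\ge\sigma_*^2$.

In a finite model the positive values of $D$ are bounded away from zero, so the last assertion follows from (1). ∎

### Regeneration cycles

Fix a policy in $\Pi_M$. We use Nummelin's splitting [18]. After $(a_t,m_{t+1})$ has been chosen, toss a coin with success probability $l(x_t,a_t)$. On success, draw $x_{t+1}$ from $\nu$ and call $t+1$ a *regeneration time*. Otherwise draw $x_{t+1}$ from the normalized kernel $\widetilde Q$. The controller does not see the coin, and the law of the controlled process is unchanged.

Given the history before $x_t$ is drawn, if $t$ is a regeneration time and $m_t=m$, then the law of the future depends only on the *node* $j=(t,m)$. Denote this law by $P_j$. Let $\tau$ be the next regeneration time, and put

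$$\zeta:=\sum_{k=t}^{\tau-1}[h(x_k)-Qh(x_k,a_k)],\qquad d:=\sum_{k=t}^{\tau-1}D(x_k,a_k),\qquad \ell:=\tau-t .$$

The cost of the cycle is $\rho_*\ell+\zeta+d$. These variables, and the next node $j^+:=(\tau,m_\tau)$, are determined before $x_\tau$ is drawn.

**Lemma 4.2.** Uniformly over $M$, policies and nodes:

(a) $E_j(\zeta^2+d^2+\ell^2)\le c$, and $E_j[\zeta^2;|\zeta|>K]\le\omega(K)$, where $\omega(K)\to0$ as $K\to\infty$;

(b) $E_j\zeta=0$, and $\sigma_j^2:=E_j\zeta^2\ge s_\lambda E_j\ell-\lambda E_jd$ whenever (7) holds.

*Proof.* For $u\in B_W$ and $k\ge t$,

$$E_j[\widetilde Qu(x_k,a_k);\,k<\tau]=E_j[u(x_{k+1});\,k+1<\tau]. \tag{8}$$

(a) Let $G_k:=W(x_{t+k})^{1/2}\mathbf 1\{k<\ell\}$. Then $|\zeta|+d+\ell\le c\sum_kG_k$, and (8) gives $E_jG_k^2\le\beta^k\nu(W)$. Thus the series converges in $L^2$, uniformly. It remains to show that $G_k^2$ is uniformly integrable for each fixed $k$.

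Let $\mathcal Tu:=\max_aQu$ and $u_K:=W\mathbf 1\{W>K\}$. By Dini's theorem on $A(x)$, the operator $\mathcal T$ preserves decreasing pointwise convergence to $0$ in $B_W$. Hence

$$E_ju_K(x_{t+k})\le\nu(\mathcal T^ku_K)\downarrow0\quad\text{as }K\to\infty.$$

(b) For every $u\in B_W$,

$$E_j\sum_{k=t}^{\tau-1}[u(x_k)-Qu(x_k,a_k)]=0. \tag{9}$$

Indeed, after subtracting a constant we have $\nu(u)=0$, and the sum telescopes by (8). In particular $E_j\zeta=0$. Next,

$$\zeta+h(x_\tau)=h(x_t)+\sum_{k=t}^{\tau-1}[h(x_{k+1})-Qh(x_k,a_k)].$$

Both $x_t$ and $x_\tau$ have law $\nu$, and $x_\tau$ is independent of $\zeta$. The last sum is a stopped $L^2$-bounded martingale. Taking variances gives $\sigma_j^2=E_j\sum_{k=t}^{\tau-1}\Phi(x_k,a_k)$. Now sum (7) over the cycle and use (9). ∎

### The chain of cycles

Fix a horizon $n$, and let the policy use $f_*$ from time $n$ on. This does not affect $S_n$. Number the nodes with $t<n$ as $1,\dots,q$ in order of time, so that $q\le nM$. Merge all later nodes into a terminal node $q+1$.

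The successive nodes $j_1<j_2<\cdots$ form a Markov chain. Let $w_j$ be the probability that it visits $j$. Sums over $j$ will run from $1$ to $q$. We have $\sum_jw_j\le n$, and the expected sum of a cycle variable $\xi$ along the chain is $\sum_jw_jE_j\xi$.

Let $N'$, $L'$ and $\Theta$ be the sums of $\zeta$, $d$ and $\sigma_j^2$, respectively, along the chain. Then $0\le L'\le L_n$ and $0\le\Theta\le cn$. Moreover,

$$E(S_n-n\rho_*-N'-L')^2\le cW(x). \tag{10}$$

To see this, note that the difference consists of two sums of $C-\rho_*$. One runs from time $0$ to the first regeneration, and the other from time $n$ to the first regeneration at or after $n$. Both are bounded in $L^2$ by the geometric estimate in Lemma 4.2(a), together with (4).

The following lemma is where the size of the memory enters.

**Lemma 4.3.** Let $p:\{1,\dots,q+1\}\to\mathbb C$. For each $j\le q$, let $y$ be a square-integrable complex cycle variable under $P_j$ such that $p(j)=E_j[y+p(j^+)]$. Put

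$$\Delta:=y+p(j^+)-p(j),\qquad I_1:=\sum_jw_jE_j|y|,\qquad I_2:=\sum_jw_jE_j|\Delta|^2 .$$

Then

$$\sum_jw_j^2E_j|\Delta|\le2I_1. \tag{11}$$

Consequently, for any cycle variable $\xi$ with finite third moments,

$$\Big(\sum_jw_jE_j|\xi\Delta|\Big)^3\le2I_1I_2\sum_jE_j|\xi|^3. \tag{12}$$

*Proof.* Let $U_j$ be the first visited node that is at least $j$. Then $U_{j+1}=U_j$ unless $U_j=j$. The latter event has probability $w_j$, and on it $U_{j+1}=j^+$. Take an independent copy $U'$ and set

$$\Gamma_j:=E|p(U_j)-p(U_j')|,\qquad e_j:=E_j|y|,\qquad \bar p_j:=E_jp(j^+).$$

Note that $|\bar p_j-p(j)|\le e_j$. Two cases contribute to $\Gamma_{j+1}-\Gamma_j$.

With probability $w_j^2$, both copies are at $j$. The distance $|p(U_j)-p(U_j')|$ is then zero. After the step, by Jensen's inequality, its mean is at least

$$E_j|p(j^+)-\bar p_j|=E_j|\Delta-(y-E_jy)|\ge E_j|\Delta|-2e_j.$$

With probability $2w_j(1-w_j)$, exactly one copy is at $j$. The mean distance then decreases by at most $e_j$, because for every $z\in\mathbb C$,

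$$E_j|p(j^+)-z|\ge|\bar p_j-z|\ge|p(j)-z|-e_j.$$

Adding the two contributions,

$$\Gamma_{j+1}-\Gamma_j\ge w_j^2E_j|\Delta|-2w_je_j.$$

Since $\Gamma_1\ge0$ and $\Gamma_{q+1}=0$, summation proves (11). For (12), apply Hölder's inequality with respect to $\sum_jE_j$ to the factorization

$$w_j|\xi\Delta|=(|\xi|^3)^{1/3}\,(w_j^2|\Delta|)^{1/3}\,(w_j|\Delta|^2)^{1/3}.\qquad∎$$

Our hypotheses give only second moments for $\zeta$. We therefore apply (12) to $\zeta\mathbf 1\{|\zeta|\le K\}$ and Cauchy–Schwarz to the remainder. For every $K>0$ this gives

$$\sum_jw_jE_j|\zeta\Delta|\le K(2nMI_1I_2)^{1/3}+(n\,\omega(K)I_2)^{1/2}. \tag{13}$$

## 5 Proofs of the convolution theorem and the lower bounds

**Proof of Theorem 3.6.** If $\sigma_*=0$, only the converse in (c) needs proof. So assume until then that $\sigma_*>0$. We use the chain of cycles of $\pi^n$ and write $R_n:=R_n(\pi^n,x)$.

*Step 1: separating the noise from the loss.* Fix $u\in\mathbb R$ and put $\theta:=u/\sqrt n$. We claim that

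$$Ee^{i\theta(N'+L')}-Ee^{i\theta L'-\theta^2\Theta/2}\to0. \tag{14}$$

Let $\psi_j:=\exp(-\theta^2\sigma_j^2/2)$. Define $p(q+1)=\tilde p(q+1)=1$ and, backwards,

$$\tilde p(j):=E_j[e^{i\theta(\zeta+d)}\tilde p(j^+)],\qquad p(j):=E_j[\psi_je^{i\theta d}p(j^+)].$$

Both functions have modulus at most $1$. The two terms in (14) are $E\tilde p(j_1)$ and $Ep(j_1)$.

Apply Lemma 4.3 to $p$, with

$$y=(\psi_je^{i\theta d}-1)p(j^+),\qquad\Delta=\psi_je^{i\theta d}p(j^+)-p(j).$$

Since $|y|\le\theta^2\sigma_j^2/2+|\theta|d$,

$$I_1\le cu^2+|u|R_n/\sqrt n .$$

Also $E_j|\Delta|^2\le E_j|p(j^+)|^2-|p(j)|^2$. This telescopes along the chain, so $I_2\le1$.

Now write

$$\tilde p(j)-p(j)=E_j[e^{i\theta(\zeta+d)}(\tilde p-p)(j^+)]+r_j,\qquad r_j:=E_j[(e^{i\theta\zeta}-\psi_j)e^{i\theta d}p(j^+)].$$

By iteration, the difference in (14) has modulus at most $\sum_jw_j|r_j|$. Because $E_j\Delta=0$,

$$\psi_jr_j=p(j)\big(E_je^{i\theta\zeta}-\psi_j\big)+E_j[(e^{i\theta\zeta}-1)\Delta].$$

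Taylor's formula and Lemma 4.2 give, uniformly in $j$,

$$|E_je^{i\theta\zeta}-\psi_j|\le\theta^2E_j[\zeta^2\min(1,|\theta\zeta|)]+c\theta^4=o(1/n).$$

For large $n$ all $\psi_j\ge1/2$. Hence, by (13),

$$\sum_jw_j|r_j|\le o(1)+2|\theta|\sum_jw_jE_j|\zeta\Delta|\le o(1)+c_uK\Big(\frac{M_n(R_n+\sqrt n)}{n}\Big)^{1/3}+2|u|\,\omega(K)^{1/2}.$$

Let $n\to\infty$, using (3), and then let $K\to\infty$. This proves (14).

*Step 2: the accumulated variance.* By Lemma 4.2(b),

$$\Theta\ge s_\lambda\sum_kE_{j_k}\ell-\lambda\sum_kE_{j_k}d,$$

where the sums run over the visited nonterminal nodes. The last sum is nonnegative and has mean $EL'\le R_n=o(n)$. The first sum differs from the sum of the actual cycle lengths by a martingale with second moment at most $cn$. The actual lengths add up to at least $n-\tau_1$, where the first regeneration time $\tau_1$ has mean at most $cW(x)$. Letting $n\to\infty$ and then $\lambda\to\infty$, we obtain

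$$E(\sigma_*^2-\Theta/n)^+\to0. \tag{15}$$

*Step 3: proof of (a).* Let $Z,Z'$ be independent standard normal variables, independent of the controlled process. Define

$$Y_n:=L'/\sqrt n+\big((\Theta/n-\sigma_*^2)^+\big)^{1/2}Z'.$$

By (10), (14) and (15), the difference $\chi_n(u)$ between the characteristic functions of $(S_n-n\rho_*)/\sqrt n$ and $\sigma_*Z+Y_n$ tends to zero for each $u$. Both variables lie within a bounded $L^2$ distance of $L'/\sqrt n$, so $|\chi_n(u)|\le cW(x)|u|$.

The variable $\sigma_*Z+Y_n$ has a density bounded by $1/\sigma_*$. Esseen's smoothing inequality [19, Chapter 5] therefore bounds the supremum in (a), for every $T>0$, by

$$c\int_{-T}^T\frac{|\chi_n(u)|}{|u|}\,du+\frac{c}{\sigma_*T}.$$

Use dominated convergence, and then let $T\to\infty$.

*Step 4: proof of (b).* Among intervals of a given length, the centered one has the largest $\mathcal N(0,\sigma_*^2)$ probability. Conditioning on $Y_n$ gives the first inequality. The second holds because, given $(L',\Theta)$, the variable $\sigma_*Z+Y_n$ is normal with nonnegative mean and variance at least $\sigma_*^2$. The variance bound follows from the first inequality and Fatou's lemma, applied to

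$$n^{-1}\operatorname{Var}S_n=\int_0^\infty2z\,P_n(|S_n-ES_n|>z\sqrt n)\,dz .$$

*Step 5: proof of (c).* Along a weakly convergent subsequence, (a) shows that the correspondingly shifted $Y_n$ are tight. Any limit law of these variables serves as $G$.

Conversely, let $Y$ have law $G$, and put $k_n:=\lfloor n^{3/4}\rfloor$. Let $B_n$ be $\lfloor k_n+\sqrt n\,Y/\delta\rfloor$, truncated to $[0,2k_n]$. Use $g$ before time $B_n$ and $f_*$ afterwards. Two memory states suffice, since the controller can switch at each time with the hazard rate of $B_n$. The regret is $O(k_n)$, so (3) holds.

Condition on $B_n$. By (6), $S_{3k_n}-3k_n\rho_*-\delta B_n$ has second moment $O(k_n)$. By (4) and Assumption 3.2(c), the law of $x_{3k_n}$ tends to $\mu_{f_*}$ in total variation, uniformly in the value of $B_n$. The central limit theorem for $f_*$, applied to the remaining stages, now gives

$$(S_n-n\rho_*-\delta k_n)/\sqrt n\Rightarrow\mathcal N(0,\sigma_*^2)*G.\qquad∎$$

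**Proof of Theorem 3.7(a).** The policy $f_*$ shows that $V^*\le\sigma_*^2$. If the assertion fails, there are $\eta>0$ and $\pi_k\in\Pi_{M_k}$ such that

$$M_k\,(J(\pi_k,x)-\rho_*)\le1/k,\qquad V(\pi_k,x)<\sigma_*^2-\eta.$$

Since $\limsup_nR_n(\pi_k,x)/n=J(\pi_k,x)-\rho_*$, we can choose $n_k\uparrow\infty$ with

$$M_k\big(R_{n_k}(\pi_k,x)+\sqrt{n_k}\big)\le2n_k/k,\qquad\operatorname{Var}_x^{\pi_k}S_{n_k}<n_k(\sigma_*^2-\eta).$$

Use $\pi_k$ at horizon $n_k$ and $f_*$ at all other horizons. This contradicts Theorem 3.6(b). ∎

**Proof of Theorem 3.8(a).** Apply Lemma 4.3 with $y=d$, $p(q+1)=0$ and $p(j)=E_j[d+p(j^+)]$. Then $L'$ equals $p(j_1)$ plus the sum of the martingale differences $\Delta$ along the chain. Hence

$$\operatorname{Cov}(N',L')=\sum_jw_jE_j[\zeta\Delta],\qquad I_1\le R_n,\qquad I_2\le\operatorname{Var}L'.$$

In a finite model $|\zeta|\le c\ell$ and $P_j(\ell>k)\le c\beta^k$, so $E_j|\zeta|^3\le c$. Thus (12) gives

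$$|\operatorname{Cov}(N',L')|^3\le c\,nM\,R_n\operatorname{Var}L'. \tag{16}$$

For $v,b\ge0$ one has $v-2(bv)^{1/3}\ge-\sqrt{8b}$. Therefore

$$\operatorname{Var}L'+2\operatorname{Cov}(N',L')\ge-c\sqrt{nMR_n}.$$

By Lemma 4.2(b) and the last assertion of Lemma 4.1,

$$\operatorname{Var}N'=\sum_jw_j\sigma_j^2\ge n\sigma_*^2-c-cR_n.$$

Since $R_n\le cn$, it follows that $\operatorname{Var}(N'+L')\ge n\sigma_*^2-c-c\sqrt{nMR_n}$. By (10), the standard deviations of $S_n$ and $N'+L'$ differ by at most $c$. This lowers the bound by at most $c\sqrt n$. ∎

## 6 Proofs of the upper bounds

Assumption 3.5 holds in this section. Both constructions use blocks and a counter.

**Blocks.** Define the seminorm $[u]:=\inf_{b\in\mathbb R}\sup_x|u(x)-b|/W(x)^{1/2}$. A *block* is a period of deterministic length that starts with the memory reset and ends with $r$ stages of $f_*$. By (4) and (5), we can fix $r$, depending only on the model, so that the state transition kernel $P$ of every block satisfies $[Pu]\le[u]/2$.

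**Lemma 6.1.** Let a policy consist of consecutive blocks, with initial states $y_1=x,y_2,\dots$. Let $\xi_k$ be a function of what happens in block $k$, with $E[\xi_k^2\,|\,y_k=y]\le b_k^2W(y)$ for all $y$. Then, for every $m$,

$$\operatorname{Var}\sum_{k\le m}\xi_k\le cW(x)\sum_{k\le m}b_k^2 .$$

*Proof.* The function $y\mapsto E[\xi_k\,|\,y_k=y]$ has seminorm at most $b_k$. For $j<k$, the conditional mean of $\xi_k$ given the history up to $y_{j+1}$ is therefore a function of $y_{j+1}$ with seminorm at most $2^{j+1-k}b_k$. By Cauchy–Schwarz and (4),

$$|\operatorname{Cov}(\xi_j,\xi_k)|\le cW(x)\,2^{j-k}b_jb_k.$$

The same bound holds for $j=k$. Sum over $j$ and $k$. ∎

**The counter.** Fix a bounded measurable $u$, a mesh $\kappa\in(0,1]$, a level $K\ge1$ and a duration $T$. Let $\langle b\rangle$ denote an unbiased random rounding of $b$ to a neighboring point of $\kappa\mathbb Z$, with fresh randomization each time. While using $f_*$, define

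$$z_0=0,\qquad z_{t+1}=z_t-\langle Q_{f_*}u(x_t)\rangle+\langle u(x_{t+1})\rangle .$$

This is a martingale with increments bounded by $c_u:=2\sup|u|+2$. Stop it at $\vartheta:=T\wedge\min\{t:|z_t|\ge K\}$. Kolmogorov's inequality gives

$$P(\vartheta<T)\le c_u^2T/K^2,\qquad E(z_T-z_\vartheta)^2\le c_u^4T^2/K^2. \tag{17}$$

If $K\ge c_u$, then $|z_\vartheta|\le2K$. Between stages the controller stores either $z_t-\langle Q_{f_*}u(x_t)\rangle$ or the stopped value. This takes at most $c_{u,\kappa}K$ memory states, and the controller knows $z_\vartheta$ on seeing $x_T$.

**Proof of Theorem 3.7(b).** Fix $\eta\in(0,1]$. Let $u$ be a bounded truncation of $h$ with $\mu_{f_*}((h-u)^2)\le\eta$. Take $\kappa=\sqrt\eta$ and $K=c_u^2\sqrt{T/\eta}$. For any starting state $y$, orthogonality of martingale increments and Assumption 3.2(c) give

$$E_y(N_T-z_T)^2\le\sum_{t=1}^TE_y(h-u)^2(x_t)+T\kappa^2/2\le2\eta T+cW(y).$$

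Together with (17), this yields $E_y(N_T-z_\vartheta)^2\le c(\eta T+W(y))$.

Consider the following block of length $T':=T+\lceil4K/\delta\rceil+r$:

1. Run the counter for $T$ stages.
2. Use $g$ for $B:=\lfloor(2K-z_\vartheta)/\delta\rfloor$ stages. Note that $0\le B\le4K/\delta$.
3. Use $f_*$ for the rest of the block.

By (4) and (6), the cost of the last $T'-T$ stages is $(T'-T)\rho_*+\delta B$, up to an error with second moment at most $c(K+W(y))$. Also $|z_\vartheta+\delta B-2K|\le\delta$. Using (2) on the first $T$ stages, we obtain

$$E_y(S_{T'}-T'\rho_*-2K)^2\le c\,(\eta T+K+W(y))\le c\,\eta TW(y) \tag{18}$$

for all $T\ge T_\eta$. Here $c$ does not depend on $\eta$.

The function $D$ vanishes outside a fixed set of at most $\lceil4K/\delta\rceil$ stages of the block. So, by (2) and (4), there is a constant $c_\eta$ with the following properties, for a process started at $x$:

- each block uses at most $c_\eta\sqrt T$ memory states;
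- each block contributes at most $c_\eta\sqrt T\,W(x)$ to the regret;
- the sum of $C-\rho_*$ over any initial part of a block has second moment at most $c_\eta TW(x)$.

Repeat the block forever. By Lemma 6.1 and (18), the resulting policy has

$$V(\pi,x)\le c\,\eta W(x),\qquad J(\pi,x)-\rho_*\le c_\eta W(x)/\sqrt T.$$

Take $T=\lfloor(M/c_\eta)^2\rfloor$. Since $M\ge M\varepsilon$, for large $M\varepsilon$ we have both $T\ge T_\eta$ and $c_\eta W(x)/\sqrt T\le\varepsilon$. As $\eta$ is arbitrary, (b) follows. ∎

**Proof of Theorem 3.7(c).** Let a block of type $k$ have $\eta=1/k$ and $T=T_k\ge T_{1/k}$, chosen so that $c_{1/k}/\sqrt{T_k}\le1/k$. Begin with a block of $f_*$, and then use types $1,2,\dots$ in order. Pass to type $k$ at a block boundary $t_k$ so late that

$$M(t_k)\ge c_{1/k}\sqrt{T_k},\qquad t_k\ge k\,c_{1/k}T_k.$$

This policy has memory $M(\cdot)$ and regret $o(n)$. By Lemma 6.1 and (18), the total cost of the blocks completed by time $n$ has variance $o(n)$. So does the cost of the unfinished block, by the choice of $t_k$. Hence $J(\pi,x)=\rho_*$ and $V(\pi,x)=0$.

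Chebyshev's inequality and the Borel–Cantelli lemma give $S_{k^2}/k^2\to\rho_*$ a.s. The second moments of $h(x_n)$ and of the increments of $N_n$ are bounded, so $h(x_n)/n\to0$ and $N_n/n\to0$ a.s. By (2), $L_{k^2}/k^2\to0$ a.s. Since $L_n$ is nondecreasing, $L_n/n\to0$ a.s., and (2) completes the proof. ∎

For Theorem 3.8(b) the controller must detect fluctuations much larger than its counter can hold. Let the model be finite. A *$(T,m,H)$-probe* is a controller with at most $m$ memory states that uses $f_*$ for $T$ stages and, on seeing $x_T$, outputs a sign $o\in\{-1,1\}$ such that

$$E_y\,o=0,\qquad E_y[oN_T]\ge H\qquad\text{for every initial state }y.$$

**Lemma 6.2.** Let the model be finite, with $\sigma_*>0$.

(a) There is $c_1>0$ such that a $(k^2,ck,c_1k)$-probe exists for all large integers $k$.

(b) If a $(T,m,H)$-probe exists with $H>0$, then a $(2k^3T,\ m+2k+1,\ kH/2)$-probe exists for every integer $k\ge1$.

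*Proof.* (a) Run the counter with $u=h$, $\kappa=1$, $T=k^2$ and $K=2c_hk$. By (17), $E\vartheta\ge T/2$. Output $+1$ with probability $\frac12(1+z_\vartheta/(2K))$. Then $Eo=0$. By optional stopping and (1),

$$2K\,E[oN_T]=E[z_\vartheta N_\vartheta]=E\sum_{t<\vartheta}\Phi_{f_*}(x_t)\ge\sigma_*^2k^2/2-c.$$

(b) Keep an integer $z\in[-k,k]$, initially $0$. Divide time into $k^2$ rounds, each consisting of $2k$ slots of length $T$, labeled $-k+1,\dots,k$. If at the start of a slot $z$ equals its label and $|z|<k$, run the given probe and add its output to $z$. Otherwise use $f_*$ and leave $z$ unchanged. While the probe runs, $z$ is known from the clock. Hence $m+2k+1$ states suffice.

At slot boundaries, $z$ and $N$ are martingales. Let $\bar z$ be the final value of $z$, and let $\Lambda$ be the number of runs. Then

$$E\bar z=0,\qquad E\bar z^2=E\Lambda,\qquad E[\bar zN_{2k^3T}]\ge H\,E\Lambda .$$

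If $|\bar z|<k$, every round contains a run. Thus $\Lambda+\bar z^2\ge k^2$ always, and so $E\Lambda\ge k^2/2$. Output $+1$ with probability $\frac12(1+\bar z/k)$. ∎

**Proof of Theorem 3.8(b).** Constants may now depend on $\alpha$. By taking $\varepsilon_\alpha$ small we may assume that $M$ is large. Put

$$F:=(M\varepsilon)^{-1/2},\qquad k_0:=\lceil1/\alpha\rceil,\qquad k:=\lceil F^{1/k_0}\rceil.$$

Then $1\le F\le M^{1/(2\alpha)}$, so $k\le\lceil\sqrt M\rceil$ and $k^{k_0}\asymp F$.

Start with a probe from Lemma 6.2(a), with parameter of order $M$ and at most $M/2$ states. Apply Lemma 6.2(b) $k_0$ times. Since $k_0(2k+1)\le M/2$ for large $M$, we obtain a $(T,M,H)$-probe with

$$T\asymp M^2F^3,\qquad H\asymp MF.$$

Let $b:=\lfloor c_2MF\rfloor$, where $c_2>0$ is a small constant. Repeat the following block forever:

1. Run the probe.
2. For $b$ stages, use $g$ if $o=-1$ and $f_*$ otherwise.
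3. Use $f_*$ for $r$ stages.

The excess average cost is at most $cb/T\le c\,c_2\,\varepsilon$. Fix $c_2$ so that this is at most $\varepsilon$ and $b\le2H/\delta$.

Write the sum of $D$ over block $j$ as $\delta b(1-o_j)/2+e_j$. Since $\mu_g(D_g)=\delta$, estimate (6) bounds the conditional second moment of $e_j$ by $cb$. Lemma 6.1 then gives $\operatorname{Var}\sum_{j\le m}e_j\le cbm$. At time $n=m(T+b+r)$, (2) reads

$$S_n=\text{const}+\Big(N_n-\frac{\delta b}{2}\sum_{j\le m}o_j\Big)+\sum_{j\le m}e_j+O(1).$$

By (1), the function $\Phi+Qv_*-v_*$ equals $\sigma_*^2$ when $f_*$ is used, and it is bounded otherwise. Hence $EN_n^2\le n\sigma_*^2+cbm+c$. The term in parentheses is a martingale at block boundaries, and its variance is at most

$$EN_n^2-m\,\delta bH+m\,\delta^2b^2/4\le n\sigma_*^2-m\,\delta bH/2+cbm+c.$$

For large $M$ we have $b\le T$, so this variance is also at most $cTm$. Bounding the cross terms by Cauchy–Schwarz,

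$$\operatorname{Var}S_n\le n\sigma_*^2-m\big(\delta bH/2-c\sqrt{Tb}\,\big)+o(m)\qquad(m\to\infty).$$

Now $bH\asymp M^2F^2$, whereas $\sqrt{Tb}\asymp M^{3/2}F^2$. An unfinished block changes $S_n$ by a bounded amount. So for large $M$,

$$V(\pi,x)\le\sigma_*^2-c_\alpha\frac{M^2F^2}{M^2F^3}=\sigma_*^2-c_\alpha\sqrt{M\varepsilon}.\qquad∎$$

## 7 Additional comments

**Remark 7.1.** The term $\sqrt n$ in (3) cannot be dropped, even when the regret is zero. Let $\mathbf X=\{-1,0,1\}$, $\mathbf A=\{1/4,1/2\}$ and $C(x,a)=x$. Let the next state be $\pm1$ with probability $a/2$ each, and $0$ otherwise. Then $D=0$ and $\sigma_*^2=1/4$.

Use $a=1/4$ during the first half of the horizon. During the second half, use $a=1/2$ if the first-half cost was positive and $a=1/4$ otherwise. If $M_n/\sqrt n\to\infty$, a counter with $M_n$ states implements this rule with probability tending to one. Then

$$S_n/\sqrt n\Rightarrow\big(Z_1+\mathbf 1\{Z_1>0\}Z_2+Z_3\big)/\sqrt8,$$

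where $Z_1,Z_2,Z_3$ are independent standard normal variables. If this law had the factor $\mathcal N(0,1/4)$, cancelling the characteristic function of $Z_3/\sqrt8$ would show that $Z_1+\mathbf 1\{Z_1>0\}Z_2$ has a smooth density. But its density jumps at $0$.

**Remark 7.2.** By Remark 3.3, Theorems 3.6 and 3.7 apply to the queueing model with unbounded cost discussed in [10, §4], with Assumption 3.5 added for the converse statements. No moment condition beyond $C^2\le cW$ is required.

**Remark 7.3.** Two questions remain open here. The lower bounds use the regeneration measure $\nu$, and they have not been proved under the petite-set Assumptions 3.2 and 3.4 of [10] alone. Also, the bound in Theorem 3.8(a) is shown to have the right order only when $M$ is at least a fixed power of $1/\varepsilon$. The exact order for smaller $M$, for instance $M=1$, is not determined.
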